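# A Short Competitive Analysis of Greedy Restart Algorithms for Computational Offloading

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a batch of tasks with unknown processing times and known offloading costs, to be scheduled on $m$ identical local processors and one remote processor. Champati and Liang proved that their Greedy-Two-Restart (GTR) algorithm is $O(\sqrt m)$-competitive for makespan plus weighted offloading cost at every remote speed. They proved the same for Greedy-One-Restart (GOR) in two ranges of speed. We derive both theorems from one short lemma. We keep their algorithms and their accounting, in which an aborted remote run is charged no more than its duration. The lemma also gives stronger conclusions. GOR needs no restriction on the speed, and setting the algorithms' parameter $\eta$ to $m$ makes both of them $22$-competitive for every $m$ and every speed.

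**Index Terms**—Computational offloading, semi-online algorithms, task restart, list scheduling, competitive ratio

## 1 Introduction

A device with access to a cloud can finish its work sooner by paying to offload some of it. The tasks worth offloading are those that are long relative to their price, but the length of a task is often unknown until it ends. One remedy is to try a task locally, and to cancel and reschedule it if it runs too long.

Champati and Liang [1] designed two algorithms of this kind, GOR and GTR. Both first allow a task to run locally for $\eta$ times its weighted offloading cost. The general result of [1] is its Theorem 6: with $\eta=\max\{1,\sqrt{m/2}\}$, GTR is $O(\sqrt m)$-competitive at every remote speed. The proof passes through seven lemmas (Lemmas 1–4 and 8–10 there). It uses a truncated auxiliary schedule, two case analyses on which processor finishes last, and an optimization over the remote speed.

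Our approach is to fix an optimal schedule and ask when the algorithm is done with the tasks that *this schedule keeps local*. These tasks are short, so list scheduling disposes of them quickly. Every task left after that moment is offloaded by the optimal schedule, so the remote processor alone can clear them all. It does not matter which processor finishes last, or how long the longest task is.

For tasks available at time zero, in the model of Section 3, our contributions are as follows.

- We prove one inequality that holds for every iteration of GOR and GTR. Three substitutions into it give [1, Theorem 6], and two more give [1, Theorem 5]. No outside result is used.
- The resulting competitive ratio is $9+\eta/m+m/\eta$ for the maximum of makespan and weighted cost, and twice that for their sum. It holds for both algorithms at every remote speed, and it is constant when $\eta=m$.
- In a separate section, which the main proof does not need, we recover the explicit constants of [1] and treat offloading costs that are due in full on submission.

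Section 2 discusses related work, and Section 3 gives the model and the algorithms. The whole proof is in Sections 4 and 5. Section 6 contains the extensions, and Section 7 concludes.

## 2 Related Work

### 2.1 Offloading with Unknown Processing Times

The model, the two algorithms, the hypothetical processor $\chi$, and the factor-two passage between the objectives are from [1], whose preliminary version is [2]. Bounding the iterations separately is also their plan, and our bound on the second iteration of GTR is their Lemma 9. The same authors obtained constant or asymptotically constant ratios in a different model, with $m$ processors whose processing times are known and one whose times are not [3]. We know of no other proof of [1, Theorem 6], and no earlier constant bound for GOR or GTR covering all $m$ and all speeds.

### 2.2 Scheduling with Rejection

With an infinitely fast cloud and known processing times, the problem is the scheduling with rejection of Bartal et al. [4]; see [5] for recent work. Their algorithm rejects every task whose penalty is at most $1/m$ of its processing time. The choice $\eta=m$ tests for this same threshold by running the task. Classifying tasks by what the optimum does with them is standard in that literature. It is also used for one fast and many slow machines with known processing times [6], [7].

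### 2.3 List Scheduling and Restarts

Inequality (3) below is Graham's list scheduling argument [8], applied to an individual task. Shmoys, Wein and Williamson [9] used restarts to obtain an $O(\log n)$ ratio for $n$ tasks of unknown length on unrelated processors. The HeteroPrio algorithm, analyzed for known processing times by Beaumont, Eyraud-Dubois and Kumar [10], also lets an idle processor restart a task running on a processor of another type.

The step that shortens the analysis of [1] is to apply Graham's argument only to the optimum's local tasks, and to leave the others to the remote processor.

## 3 System Model

### 3.1 Processing, Cost, and Objectives

There are $n$ independent tasks, all available at time zero. Task $j$ takes time $u_j$ on any of the $m$ local processors and time $\rho u_j$ on the remote processor, where $\rho\ge0$. Offloading it has weighted cost $a_j\geq 0$. The scheduler knows $\rho$ and the $a_j$, but not the $u_j$. Work done on a cancelled run is lost. We read division by $\rho=0$ as $\infty$.

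Problem $\mathcal P_{\rm sum}$ is to minimize the sum of the makespan and the total weighted cost. Problem $\mathcal P_{\max}$ is to minimize the larger of the two, and $C^*_{\max}$ denotes its offline optimum. An algorithm is $\theta$-competitive if its objective is at most $\theta$ times the offline optimum on every instance.

As in [1], remote time and cost are tracked together on a hypothetical processor $\chi$. A complete remote run of task $j$ occupies $\chi$ for time $\max\{a_j,\rho u_j\}$. A run aborted after time $x$ is charged $\min\{x,a_j\}$. Thus the cost paid never exceeds the time spent on $\chi$. This accounting is implicit in [1], which evaluates an algorithm by adding the lengths of its iterations. Section 6.2 shows how to avoid partial charges.

### 3.2 The GOR and GTR Algorithms

Both algorithms work in consecutive iterations, the first of which receives all tasks. An iteration lists its tasks by increasing $a_j$ and declares them *live*. It then applies three rules until no task is live.

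1. Whenever $\chi$ is free, it starts the first live task.
2. Whenever a local processor is free, it starts the last live task that is not already running locally, if there is one.
3. When a run completes or is cancelled at its time limit, the task ceases to be live and any other run of it is aborted. An uncompleted task passes to the next iteration.

The time limits depend on a parameter $\eta\ge1$.

| Iteration | Local limit | Limit on $\chi$ |
|---|---|---|
| First (both algorithms) | $\eta a_j$ | none |
| Second of GOR | none | none |
| Second of GTR | $a_j/\rho$ | $a_j$ |
| Third of GTR | none | none |

A task therefore reaches the second iteration only if $u_j\ge\eta a_j$, and the third only if $\rho u_j\ge a_j$. The setting $\eta=\infty$ means that the first iteration has no limits.

*Remark 1:* These rules follow the text and proofs of [1] (Remark 1 and Sections 5.5.1 and 6.2 there). The printed pseudocode must be read accordingly: $\chi$ moves on after a cancellation, its limit refers to its own task, and the guard $j_0>j_1$ means $j_0\ge j_1$. With a strict guard the ratio would be unbounded. For $m=1$ and $\rho=0$, two tasks with $u_j=1$ and $a_j=M>2$ would give objective $M$ against an optimum of $2$.

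## 4 Preliminary Analysis

Let $T$ be the total length of the iterations. The algorithm's makespan and cost are each at most $T$, and the optimum of $\mathcal P_{\rm sum}$ is at least $C^*_{\max}$. Hence a bound $T\le\theta C^*_{\max}$ gives ratio $\theta$ for $\mathcal P_{\max}$ and $2\theta$ for $\mathcal P_{\rm sum}$. Scaling all $u_j$ and $a_j$ scales $T$ and $C^*_{\max}$ alike, so it suffices to prove $T\le\theta$ when $C^*_{\max}\le1$. We assume this from now on.

Fix an optimal schedule for $\mathcal P_{\max}$. Let $L$ be the set of tasks it runs locally, and $R$ the set it offloads. Writing $x(B)=\sum_{j\in B}x_j$, we have

$$u_j\le1\ \ (j\in L),\qquad u(L)\le m,\qquad a(R)\le1,\qquad \rho\,u(R)\le1. \tag{1}$$

Consider iteration $l$, with task set $S$ and length $T_l$, and measure time from its start. For $j\in S$, let $p_j\le u_j$ be the time a local run of $j$ needs to complete or reach its limit. Let $q_j\le a_j+\rho u_j$ be the corresponding time on $\chi$. Put $p_j=q_j=0$ for $j\notin S$.

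**Lemma 1.** *Every iteration satisfies*

$$T_l\le q(R)+\min\left\{q(L),\ 2+\frac{p(R)}m\right\}.$$

*Proof.* Processor $\chi$ is always running a live task, and it spends at most $q_j$ on task $j$. Hence

$$T_l\le t+q(B)\quad\text{if all tasks live after time $t$ belong to $B$.} \tag{2}$$

Taking $t=0$ and $B=S$ gives the first bound.

While a live task $j$ waits for a local processor, all $m$ of them are running other tasks. No task is started locally twice, so the wait lasts at most $(p(S)-p_j)/m$. Thus $j$ ceases to be live by time

$$\frac{p(S)-p_j}{m}+p_j. \tag{3}$$

By (1), $p(S)\le m+p(R)$, and $p_j\le1$ for $j\in L$. So no task of $L$ is live after $t=2+p(R)/m$, and (2) with $B=R$ gives the second bound. □

## 5 Competitive Ratio Analysis for General $\rho$

**Theorem 1.** *In the model of Section 3, let $m\ge1$, $\rho\ge0$ and $1\le\eta<\infty$. Both GTR and GOR are $\theta$-competitive for $\mathcal P_{\max}$ and $2\theta$-competitive for $\mathcal P_{\rm sum}$, where*

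$$\theta=9+\frac\eta m+\frac m\eta .$$

*For $\eta=\infty$ and $\rho>0$, the same holds with $\theta=4+1/(\rho m)$.*

*Proof.* We substitute (1) into Lemma 1. In every iteration, $q(R)\le2$ and $p(R)\le1/\rho$.

*First iteration.* Here $p_j\le\eta a_j$, so $p(R)\le\eta$ and

$$T_1\le4+\frac\eta m.$$

*Second iteration of GTR.* Its tasks have $q_j=a_j\le u_j/\eta$, so $q(R)\le1$, $q(L)\le m/\eta$, and

$$T_2\le1+\frac m\eta. \tag{4}$$

*Third iteration of GTR.* Its tasks have $q_j=\rho u_j$, so $q(R)\le1$ and $q(L)\le\rho m$. One of $\rho m$ and $1/(\rho m)$ is at most $1$, so

$$T_3\le1+\min\left\{\rho m,\ 2+\frac1{\rho m}\right\}\le4. \tag{5}$$

Adding the three bounds proves the claim for GTR.

*Second iteration of GOR.* Its tasks have $q_j\le u_j/\eta+\rho u_j$, so

$$T_2\le2+\min\left\{\frac m\eta+\rho m,\ 2+\frac1{\rho m}\right\}\le5+\frac m\eta.$$

Adding the bound on $T_1$ proves the claim for GOR.

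Finally, if $\eta=\infty$ there is only one iteration, and Lemma 1 gives $T_1\le4+1/(\rho m)$. □

**Corollary 1.** *In the model of Section 3, GTR and GOR have the following competitive ratios for $\mathcal P_{\max}$, and twice these for $\mathcal P_{\rm sum}$:*

1. *at most $10+\sqrt{2m}$ for every $\rho\ge0$, if $\eta=\max\{1,\sqrt{m/2}\}$;*
2. *at most $4+O(1/\sqrt m)$, if $\eta=\infty$ and $1/\rho=O(\sqrt m)$;*
3. *at most $11$ for every $\rho\ge0$, if $\eta=m$.*

Part 1 uses the parameter chosen in [1]. For GTR it gives Theorem 6 of that paper, and for GOR parts 1 and 2 contain its Theorems 3 and 5.

*Remark 2:* It is stated in [1], without an example, that GOR is not $O(\sqrt m)$-competitive for general $\rho$. Part 1 shows that this was a limitation of the analysis. The second restart is not needed for that guarantee.

## 6 Extensions

### 6.1 Explicit Constants

For small $m$, the explicit bounds in [1] are lower than that of Theorem 1. They too can be recovered.

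**Proposition 1.** *Let $1\le\eta<\infty$. For $\mathcal P_{\max}$:*

1. *if $\rho u_j\le a_j$ for all $j$, the ratio of GOR is at most $2+\eta+m/\eta\le1+2\eta+m/\eta$;*
2. *for every $\rho\ge0$, the ratio of GTR is at most $1+2\eta+m/\eta+(1+\sqrt{1+4m})/2$.*

*Proof.* Suppose that an iteration has $p(R)\le\lambda$ with $\lambda\ge1$. Then $p_j\le\lambda$ for all $j$ and $p(S)\le m+\lambda$, so (3) gives

$$T_l\le\frac{m+\lambda}{m}+\left(1-\frac1m\right)\lambda=1+\lambda. \tag{6}$$

In particular, $T_1\le1+\eta\le2\eta$. If $\rho u_j\le a_j$ for all $j$, the tasks in the second iteration of GOR have $q_j=a_j$. Then (4) applies to it, which proves part 1.

For part 2 we may assume $\rho>0$, since otherwise $T_3=0$. Put $\lambda=\max\{1,1/\rho\}$. By (4)–(6),

$$T_2+T_3\le2+\min\{m/\eta,\lambda\}+\min\{\rho m,\lambda\}\le2+\eta+m/\eta.$$

The last step is immediate if $\lambda\le\eta$ or $\rho m\le\eta$. Otherwise $\lambda=1/\rho$ lies between $\eta$ and $m/\eta$, and $\lambda+m/\lambda\le\eta+m/\eta$ by convexity. Hence $T\le3+2\eta+m/\eta$, which proves part 2 for $m\ge2$.

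For $m=1$ it suffices to show $T_3\le(1+\sqrt5)/2$. Let $r=\min\{\rho,1/\rho\}$. Since $u(S)\le1+1/\rho$, (2) and (3) give

$$T_3\le\min\{1,\rho\}\,u(S)\le1+r.$$

Also, the two processors are busy throughout and work from opposite ends of the list, so only the last live task can run on both. That task has $u_j\le\lambda$. Counting work gives $(1+1/\rho)T_3\le u(S)+\lambda$, and so $T_3\le1+1/(1+r)$. Finally, $\min\{r,1/(1+r)\}\le(\sqrt5-1)/2$. □

### 6.2 Costs Due in Full on Submission

Suppose that all of $a_j$ is charged each time task $j$ is sent to the cloud, even if the run is later aborted. Following the waiting idea in [1, Remark 1], let $\chi$ hold each task for time $a_j$ before sending it. In the second iteration of GTR, count the limit on $\chi$ from the moment of sending. The cost paid is again at most the time spent on $\chi$. Lemma 1 and the conditions for reaching each iteration are unchanged.

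For GOR, and for the first iteration of GTR, the proof of Theorem 1 used only $q_j\le a_j+\rho u_j$ about remote runs, and this still holds. So this version of GOR keeps its ratio $9+\eta/m+m/\eta$ for $\mathcal P_{\max}$.

In the later iterations of GTR, each $q_j$ at most doubles. Lemma 1 then gives

$$T_2\le2+\frac{2m}\eta,\qquad T_3\le2+\min\left\{2\rho m,\ 2+\frac1{\rho m}\right\}\le5.$$

So this version of GTR has ratio at most $11+\eta/m+2m/\eta$ for $\mathcal P_{\max}$. Both bounds double for $\mathcal P_{\rm sum}$.

## 7 Conclusion

The $O(\sqrt m)$ guarantees of Champati and Liang follow from one observation: once the optimum's local tasks are gone, the remote processor can clear the rest. In their model, the same observation shows that one restart suffices at every remote speed, and that $\eta=m$ gives a constant ratio. We have not tried to optimize this constant, and we make no claim about average performance with $\eta=m$.
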